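\documentclass[journal,10pt,twocolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,enumitem,cite}
\allowdisplaybreaks
\newcommand{\bV}{\mathbf{V}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\bbN}{\mathbb{N}}
\newcommand{\Rexp}{\bbR_{\exp}}
\newcommand{\Rpow}{\bbR_{\mathrm{pow}}}
\newcommand{\defeq}{\triangleq}
\newcommand{\norm}[1]{\Vert#1\Vert}
\DeclareMathOperator{\res}{res}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\renewcommand{\thelemma}{T-\arabic{lemma}}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{A Non-Asymptotic Convergence Analysis of the Multiplicative Update Algorithm for Regularized Nonnegative Matrix Factorization}
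\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A theorem of Zhao and Tan states that the multiplicative update (MU) algorithm for regularized nonnegative matrix factorization approaches the set of stationary points. It gives no bound on the number of iterations. We prove such a bound for the unmodified algorithm, for a class of divergences that includes the squared-Frobenius, Kullback-Leibler and Itakura-Saito losses. An iterate with KKT residual at most $\epsilon$ appears within $(\kappa\Lambda/\epsilon)^C$ iterations. Here $\kappa$ bounds the numerical range of the input, $e^{-\Lambda}$ bounds the initial entries from below, and $C$ depends only on the dimensions and on the exponents in the divergence and the update. No nondegeneracy of the data is assumed. For positive data and the three losses above, the bound improves to $\Lambda(\kappa/\epsilon)^C$. We also show that, already for rank-one factorization of $n\times n$ matrices, $C$ must grow at least exponentially with $n$ in the first bound and at least linearly in the second. In particular, the algorithm can need $2^{2^{n-2}}$ iterations on a tridiagonal matrix when all parameters are polynomial in $n$.
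\end{abstract}

\section{Introduction}
Nonnegative matrix factorization (NMF) approximates a data matrix $\bV\in\bbR_+^{F\times N}$ by a product $\bW\bH$, with $\bW\in\bbR_+^{F\times K}$ and $\bH\in\bbR_+^{K\times N}$. The factors are usually obtained by minimizing a divergence $D(\bV\Vert\bW\bH)$, often with regularizers added. The multiplicative update (MU) algorithm of Lee and Seung~\cite{LS} is a standard method for this task, and versions of it exist for many divergences~\cite{FI,YO}.

Zhao and Tan~\cite{ZT} treated these versions together, under $\ell_{1,1}$ and Tikhonov regularization. Their main theorem states that the distance from the iterates to the set of stationary points tends to zero. This leaves open how long one has to wait. The usual argument, which bounds the stationarity residual by the decrease in the objective, does not apply. An entry that has become very small hardly moves, even when its partial derivative is substantially negative. The algorithm can therefore rest near a non-stationary point, for a time that depends on its whole history.

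\subsection{Related Works}
Lin~\cite{Lin}, Gillis and Glineur~\cite{GG} and Takahashi \emph{et al.}~\cite{TKST} proved that limit points are stationary after modifying the updates near the boundary. Iteration bounds for block majorization-minimization were obtained by Lyu and Li~\cite{LL}. As noted in~\cite{HLG}, they require surrogates with Lipschitz gradients. The curvature of the MU surrogates is unbounded near the boundary.

For the related Bregman proximal methods, Chen and So~\cite{CS} and Chen, Fan and So~\cite{CFS} recently proved that the whole sequence converges to a stationary point, possibly on the boundary. They use a Kurdyka-{\L}ojasiewicz inequality for a fixed objective, after a change of variables. Such an inequality does not control the time spent near non-stationary points before the final approach. Chen, Li and So~\cite{CLS} showed that this time can be arbitrarily long.

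The closest quantitative work is by Anagnostides \emph{et al.}~\cite{APPS}, on potential games. They proved an upper bound $\exp(O(\epsilon^{-2}))$ for a lazy, alternating form of no-regret dynamics. They also proved a lower bound $2^{\Omega(n\log n)}$ for multiplicative weights in $n\times n$ games, and a doubly exponential one for fictitious play with many players. We know of no bound on the time that the unmodified MU algorithm for NMF takes to reach a small KKT residual.

\subsection{Motivations and Main Contributions}
We seek a version of the theorem in~\cite{ZT} that holds in finite time and uniformly in the data, the regularization weights and the initialization. Our contributions are as follows.

First, Theorem~\ref{thm:main} shows that the iterations with KKT residual above $\epsilon$ lie in at most $C$ intervals, each of which ends at a time polynomial in its starting time. The number $C$ depends neither on the data nor on $\epsilon$. A polynomial iteration bound in fixed dimensions follows, as does the conclusion of~\cite{ZT} for the divergences we treat. The main tool is Proposition~\ref{prop:scales}, which says that a descent sequence for a tame family of functions moves appreciably on only boundedly many time scales.

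Second, Theorem~\ref{thm:lower} shows that the degree of the polynomial has to grow with the dimensions. Together, the theorems show that zeros in $\bV$ change the complexity. For the squared-Frobenius loss, the worst-case time is linear in $\Lambda$ for positive data, and of order at least $\Lambda^{2^{n-2}}$ for tridiagonal data.

Several ingredients are borrowed. The majorization is that of~\cite{YO,ZT}. Square-root coordinates are used as in~\cite{CFS}. Lemma~\ref{lem:talweg} is the talweg argument of~\cite{Kur,DK}; see~\cite{Josz} for related length bounds in discrete time. The observation that a persistently negative derivative forces geometric growth is classical~\cite{Lin,CK}. The principle that a long-suppressed coordinate needs a long time to recover also drives the bounds in~\cite{APPS}.

\subsection{Notations}
We write $\bbN_0=\{0,1,\ldots\}$, and $\norm{\cdot}$ for the Euclidean (Frobenius) norm. The pair $(\bW,\bH)$ is denoted by $\bX$, a generic entry of it by $x_a$, and the corresponding partial derivative by $\partial_a$. The entries of $\bY=\bW\bH$ are $y_{ij}$. Technical lemmas carry the prefix `T' and are collected in Appendix~\ref{app:tech}.

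\section{Problem Formulation}
\subsection{Definition of Admissible $h$-Divergences}
For $\sigma>0$ and $\zeta\in\bbR$, let $h(\sigma,\zeta)\defeq\int_1^\sigma s^{\zeta-1}\,ds$. This function is nondecreasing in $\zeta$. It is convex in $\sigma$ if $\zeta\ge1$ and concave if $\zeta\le1$. Fix real exponents $\zeta_1<\cdots<\zeta_P$. Up to an additive constant, which we drop, a separable $h$-divergence~\cite{YO,ZT} is
\[
D(\bV\Vert\bY)=\sum_{i,j}d_{ij}(y_{ij}),\quad d_{ij}(y)=\sum_{p=1}^P\nu_{pij}h(y,\zeta_p).
\]
The data, and any entrywise weights, enter only through the coefficients $\nu_{pij}$. We have $d_{ij}'=d_{ij}^+-d_{ij}^-$, where
\[
d^\pm_{ij}(y)\defeq\sum_p\max\{\pm\nu_{pij},0\}\,y^{\zeta_p-1}.
\]
A \emph{term} of $d_{ij}$ means a summand with nonzero coefficient.

\begin{definition}[Admissibility]
The divergence is \emph{admissible} if the following hold.
\begin{enumerate}[label=(A\arabic*),leftmargin=*]
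\item In each nonzero $d_{ij}$, the term with the largest exponent has a positive coefficient.
\item Each $(i,j)$ is a smooth entry or a barrier entry. It is \emph{smooth} if all terms of $d_{ij}$ have exponents $\ge1$. It is a \emph{barrier entry} if the term with the smallest exponent has a negative coefficient and an exponent $\le0$.
\item Every row and every column contains an entry with $d^-_{ij}\not\equiv0$.
\end{enumerate}
It is \emph{fully supported} if, in addition, every $d_{ij}$ has a term with a negative coefficient and an exponent $\le1$.
\end{definition}

\begin{remark}[Scope]
The $\beta$-divergence has exponents $(\beta-1,\beta)$ and coefficients $(-v_{ij},1)$. It is admissible for $\beta=1$ (Kullback-Leibler) and for $\beta\ge2$ (including squared-Frobenius) whenever $\bV$ has no zero row or column. It is admissible for $\beta<1$ (including Itakura-Saito) when $\bV>0$. Likewise, the $\alpha$-divergence is admissible for $\alpha\ge1$ if $\bV$ has no zero row or column, and for $\alpha<0$ if $\bV>0$. When $\bV>0$, all of these except $\beta>2$ are fully supported.
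\end{remark}

\begin{remark}[Divergences that are left out]\label{rmk:out}
Condition (A2) provides the differentiability on sublevel sets that the proof in~\cite{ZT} also uses. It fails for $0<\alpha<1$ and for $1<\beta<2$. For these, Theorem~\ref{thm:main} holds along any run in which the offending entries $y_{ij}$ stay above $1/\kappa$ at every half-step, by treating them as barrier entries in the proofs. We make no unconditional claim for them. We do not treat nonseparable divergences or the dual Kullback-Leibler divergence.
\end{remark}

\subsection{Optimization Problem}
As in~\cite{ZT}, we minimize over $\bW,\bH\ge0$ the function
\begin{align}
\ell(\bX)\defeq{}&D(\bV\Vert\bW\bH)+\lambda_1\norm{\bW}_{1,1}+\lambda_2\norm{\bW}^2\nonumber\\
&+\tilde\lambda_1\norm{\bH}_{1,1}+\tilde\lambda_2\norm{\bH}^2,\label{eq:obj}
\end{align}
where $\lambda_1,\tilde\lambda_1>0$, $\lambda_2,\tilde\lambda_2\ge0$, and $\norm{\cdot}_{1,1}$ is the sum of the absolute values of the entries. The divergence is assumed admissible from now on.

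\section{Algorithms}
\subsection{Multiplicative Updates}
Fix $\vartheta_1<\vartheta_2$ with $\vartheta_1\le1\le\vartheta_2$. We require that $\vartheta_1\le\zeta_p$ if some $\nu_{pij}<0$, that $\vartheta_2\ge\zeta_p$ if some $\nu_{pij}>0$, and that $\vartheta_2\ge2$ if $\lambda_2>0$. Put $\gamma\defeq1/(\vartheta_2-\vartheta_1)$. For $x_a=w_{ik}$, define
\begin{align*}
b_a&\defeq\textstyle\sum_jd^-_{ij}(y_{ij})h_{kj},\\
q_a&\defeq\textstyle\sum_jd^+_{ij}(y_{ij})h_{kj}+2\lambda_2w_{ik}+\lambda_1,
\end{align*}
so that $\partial_a\ell=q_a-b_a$. The update of $\bW$ in~\cite[Proposition~2]{ZT} is
\begin{equation}
x_a:=x_ar_a,\qquad r_a\defeq(b_a/q_a)^\gamma.\label{eq:MU}
\end{equation}
The update of $\bH$ is the transposed rule, and may use its own pair $(\vartheta_1,\vartheta_2)$. Iteration $t$ passes from $\bX^t$ to $\bX^{t+1/2}\defeq(\bW^{t+1},\bH^t)$ and then to $\bX^{t+1}$. We write $r_a^t\defeq x_a^{t+1}/x_a^t$ for the \emph{multipliers}, and $\Delta_t\defeq\ell(\bX^t)-\ell(\bX^{t+1})$.

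\begin{definition}[Size of a run]
Let $\kappa\ge2$ and $\Lambda\ge1$. A run has \emph{size} $(\kappa,\Lambda)$ if
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item $\lambda_1$, $\tilde\lambda_1$ and all nonzero $|\nu_{pij}|$ lie in $[1/\kappa,\kappa]$, and $\lambda_2,\tilde\lambda_2\le\kappa$;
\item all entries of $\bX^0$ lie in $[e^{-\Lambda},\kappa]$, and $y^0_{ij}\ge1/\kappa$ at barrier entries.
\end{enumerate}
\end{definition}

Every run with a positive initialization has some size. A constant is \emph{structural} if it depends only on $F$, $N$, $K$ and the exponents $\zeta_p$, $\vartheta_1$, $\vartheta_2$. The letter $C$ denotes a positive structural constant that may change from line to line. We write $x\lesssim y$ for $x\le\kappa^Cy$.

\subsection{Estimates Along a Run}
The next two propositions concern a run of size $(\kappa,\Lambda)$. Fix $\omega\in(0,1]$ that is no larger than any positive number among the $\zeta_p$ and $\zeta_p-1$, depending only on these exponents.

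\begin{prop}\label{prop:basic}
For all $t\in\bbN_0$ and $s,s'\in\frac12\bbN_0$:
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item $0<x_a^s\lesssim1$, and $y^s_{ij}\gtrsim1$ at barrier entries. The quantities $d^\pm_{ij}(y^s_{ij})$, $b_a$, $q_a$, $r_a^t$ and $\sum_t\Delta_t$ are all $\lesssim1$.
\item $\norm{\bX^{t+1}-\bX^t}^2+\sum_ax_a^t\,(\partial_a\ell(\bX^t))^2\lesssim\Delta_t$.
\item $\norm{\nabla\ell(\bX^s)-\nabla\ell(\bX^{s'})}\lesssim\norm{\bX^s-\bX^{s'}}^\omega$.
\end{enumerate}
\end{prop}
\begin{proof}
See Appendix~\ref{app:basic}.
\end{proof}

The multipliers have no positive lower bound, and an entry can decay doubly exponentially. However, an entry that is about to grow cannot have decayed that fast.

\begin{prop}\label{prop:depth}
If $r_a^t>1$, then $\log(1/x_a^t)\le\Lambda+Ct^2\log\kappa$. For a fully supported divergence, $t^2$ can be replaced by $t$.
\end{prop}
\begin{proof}
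By symmetry, let $x_a=w_{ik}$. At time $t$ we have $b_a>q_a\ge1/\kappa$. Hence some summand $|\nu_{pij}|y_{ij}^{\zeta_p-1}h_{kj}$ of $b_a$ is $\gtrsim1$. All multipliers are $\lesssim1$, so for integers $s<t$,
\[
h_{kj}^s\ge\kappa^{-C(t-s)}h^t_{kj},\qquad y_{ij}^s\ge\kappa^{-C(t-s)}y^t_{ij}.
\]
If $\zeta_p\ge1$, the same summand is therefore at least $\kappa^{-C(t-s)}$ at time $s$. This also holds if $\zeta_p<1$, because then $(i,j)$ is a barrier entry and $1\lesssim y_{ij}\lesssim1$ at all times. Since $q_a\lesssim1$, we get $r_a^s\ge\kappa^{-C(t-s)}$. Multiplying over $s<t$ proves the first claim.

Now assume full support, so that $1\lesssim d^-_{ij}(y_{ij})\lesssim1$ for all $(i,j)$. Let $\bar w$ be the largest entry in column $k$ of $\bW$, and $\bar h$ the largest in row $k$ of $\bH$. Every multiplier $r$ in that column satisfies $\bar h^\gamma\lesssim r\lesssim\bar h^\gamma$, and symmetrically for the row. Hence there are thresholds $\tau_0\ge\tau_1\gtrsim1$ with the following properties, and with their counterparts for the update of $\bH$. If $\bar h\le\tau_0$, all multipliers in the column are at most $1$. If $\bar h\le\tau_1$, the updated column has $\bar w\le\tau_0$.

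Suppose that in some half-step the maximum belonging to the fixed factor is at most $\tau_1$. Then $\bar w,\bar h\le\tau_0$ from the end of that half-step on, and all later multipliers in the column and the row are at most $1$. As $r_a^t>1$, this did not happen before time $t$. Thus $r_a^s\gtrsim1$ for all $s<t$.
\end{proof}

\section{Convergence Analysis}
\subsection{Preliminaries}
\begin{definition}[Approximate stationarity]
The \emph{KKT residual} of $\bX\ge0$ is
\[
\res(\bX)\defeq\max_a\big|\min\{x_a,\partial_a\ell(\bX)\}\big|.
\]
We call $\bX$ \emph{$\epsilon$-stationary} if $\res(\bX)\le\epsilon$. The first $t\in\bbN_0$ for which $\bX^t$ is $\epsilon$-stationary is denoted by $T_\epsilon$.
\end{definition}

The residual vanishes exactly at the stationary points of~\eqref{eq:obj}. It detects a negative partial derivative however small the entry is.

We use two o-minimal structures. The first is $\Rexp$, the real field with the exponential function~\cite{Wil}. The second is $\Rpow$, the real field with all powers $x\mapsto x^r$, $r\in\bbR$~\cite{Mil}. A set or function is \emph{definable} in such a structure if a first-order formula with real constants describes it. Whatever is definable in $\Rpow$ is definable in $\Rexp$. We need the following facts. The first three hold in both structures~\cite{vdD,DM}, and the last is from~\cite{Mil}. ``Boundedly many'' refers to a bound that depends only on the family.
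\begin{enumerate}[label=(F\arabic*),leftmargin=*]
\item A definable family of nonempty sets has a definable selection.
\item Each member of a definable family of subsets of $\bbR$ consists of boundedly many points and open intervals. For a definable family of functions of one variable, each domain splits into boundedly many points and open intervals, such that on each interval the function is $C^1$ and its derivative is positive, negative or zero throughout.
\item Each member of a definable family of subsets of $\bbR^n$ is a union of boundedly many cells. A cell is a point or a homeomorphic image of an open cube, and the homeomorphisms come from finitely many definable families.
\item If $f:[2,\infty)\to\bbR$ is definable in $\Rpow$, there is $k$ such that $|f(x)|\le x^k$ for all large $x$.
\end{enumerate}

\begin{prop}[Boundedly many time scales]\label{prop:scales}
Let $\{g_z\}$ be a family of $C^1$ functions on $U=(0,1)^n$. Assume that $(z,u)\mapsto g_z(u)$ is definable in $\Rexp$ and that $(z,u)\mapsto\nabla g_z(u)$ is definable in $\Rpow$. Then there is a constant $C$, depending only on the family, with the following property. Let $z$ be any parameter, let $A\ge2$, and let $\{u^t\}_{t\ge0}\subseteq U$ be such that $\Delta_t\defeq g_z(u^t)-g_z(u^{t+1})$ satisfies
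\begin{equation}
\norm{\nabla g_z(u^t)}^2\le A\Delta_t\ \ \forall\,t,\qquad\textstyle\sum_t\Delta_t\le A.\label{eq:hyp}
\end{equation}
Then $\bbN_0$ can be partitioned into at most $C$ intervals $I$, each of which is
\begin{itemize}
\item \emph{short}, meaning $\sup I\le A^C(\min I+1)$, or
\item \emph{quiet}, meaning $\sum_{t\in I}\sqrt{\Delta_t}\le1/A$.
\end{itemize}
\end{prop}
\begin{proof}
See Appendix~\ref{app:scales}.
\end{proof}

\subsection{Main Result}
\begin{theorem}\label{thm:main}
There is a structural constant $C$ such that the following statements hold for every admissible divergence, every run of size $(\kappa,\Lambda)$ and every $\epsilon\in(0,1]$.
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item The set $\{t\in\bbN_0:\res(\bX^t)>\epsilon\}$ is covered by at most $C$ intervals of the form
\[
\big[\,s,\ (\kappa/\epsilon)^C(s^2+\Lambda)\,\big],\qquad s\in\bbN_0.
\]
\item For every $t_0\in\bbN_0$, there is an $\epsilon$-stationary iterate $\bX^t$ with $t_0\le t\le(\kappa(t_0+\Lambda)/\epsilon)^C$. In particular,
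\begin{equation}
T_\epsilon\le(\kappa\Lambda/\epsilon)^C.\label{eq:up1}
\end{equation}
\item If the divergence is fully supported, then (a) holds with $s$ in place of $s^2$, and (b) holds with $t\le(t_0+\Lambda)(\kappa/\epsilon)^C$. In particular,
\begin{equation}
T_\epsilon\le\Lambda\,(\kappa/\epsilon)^C.\label{eq:up2}
\end{equation}
\end{enumerate}
Moreover, $\{\bX^t\}$ converges to a stationary point of~\eqref{eq:obj}.
\end{theorem}
\begin{proof}
Let $g_z(u)$ be the value of $\ell$ at the point with entries $x_a=Ru_a^2$. The parameter $z$ consists of $R>0$, the coefficients $\nu_{pij}$ and the regularization weights. This family depends only on structural data. It is definable in $\Rexp$. Its gradient contains no logarithms and is definable in $\Rpow$.

By Proposition~\ref{prop:basic}(a), we can take $R=\kappa^C$ larger than all entries in the run. Put $u_a^t\defeq\sqrt{x_a^t/R}$. Then
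\[
\norm{\nabla g_z(u^t)}^2=4R\textstyle\sum_ax_a^t(\partial_a\ell(\bX^t))^2\lesssim\Delta_t.
\]
Thus~\eqref{eq:hyp} holds with $A\defeq(\kappa/\epsilon)^{C_0}$ for every large enough structural $C_0$. Take the partition given by Proposition~\ref{prop:scales}. Each short interval lies in an interval of the form required in (a), and also in one of the form required in (c).

Now let $I$ be a quiet interval that contains an index $t^*$ with $\res(\bX^{t^*})>\epsilon$, and let $s\defeq\min I$. Choose $a$ attaining the residual at $\bX^{t^*}$. If both $x_a$ and $\partial_a\ell$ exceeded $\epsilon$ there, Proposition~\ref{prop:basic}(b) would give $\epsilon^3\lesssim\Delta_{t^*}\le A^{-2}$. This is false for large $C_0$. Hence
\[
\partial_a\ell(\bX^{t^*})<-\epsilon.
\]
By Proposition~\ref{prop:basic}(b), the points $\bX^t$ and $\bX^{t+1/2}$ with $t\in I$ form a set of diameter $\lesssim1/A$. By Proposition~\ref{prop:basic}(c), for large $C_0$ we have $\partial_a\ell<-\epsilon/2$ on this whole set. Since $r_a=(1-\partial_a\ell/q_a)^\gamma$ and $q_a\lesssim1$,
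\[
\log r_a^t\gtrsim\epsilon,\qquad\forall\,t\in I.
\]
The entry $x_a$ never exceeds $R$. Therefore $I$ is finite and
\[
\epsilon|I|\lesssim\log(R/x_a^s).
\]
As $r_a^s>1$, Proposition~\ref{prop:depth} shows that the right-hand side is $\lesssim s^2+\Lambda$, and $\lesssim s+\Lambda$ under full support. This proves (a) and its version in (c).

Let $C_1$ be an integer for which these coverings hold, and let $\Gamma\defeq(\kappa/\epsilon)^{C_1}$. Starting from $t_0$, define $t_{i+1}\defeq\lfloor\Gamma(t_i^2+\Lambda)\rfloor+1$. A covering interval that contains $t_i$ ends before $t_{i+1}$. Hence one of $t_0,\ldots,t_{C_1}$ is uncovered, and its iterate is $\epsilon$-stationary. From $t_{i+1}+\Lambda\le3\Gamma(t_i+\Lambda)^2$ we get
\[
t_{C_1}\le\big(3\Gamma(t_0+\Lambda)\big)^{2^{C_1}},
\]
which proves (b). Under full support, replace $t_i^2$ by $t_i$. This gives $t_{C_1}\le(3\Gamma)^{C_1}(t_0+\Lambda)$ and completes (c).

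Finally, the unbounded interval of the partition must be quiet. So $\sum_t\norm{\bX^{t+1}-\bX^t}<\infty$, and the iterates converge. The barrier entries of $\bY$ are positive at the limit, so $\res$ is continuous there. By (a), $\res(\bX^t)\to0$, and the limit is stationary.
\end{proof}

\begin{remark}[Why the bound is uniform]
The constants in a {\L}ojasiewicz inequality cannot be chosen uniformly over a family. For $g_z(u)=zu$ with small $z>0$, gradient descent covers a fixed distance with an arbitrarily small decrease, and takes time of order $1/z$ to do so. This motion, however, takes place on a single time scale. Proposition~\ref{prop:scales} bounds the number of such scales and leaves their positions free. Between them the gradient is almost constant, so a negative partial derivative can last only as long as its entry needs to recover. Proposition~\ref{prop:depth} bounds that time.
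\end{remark}

\subsection{Lower Bounds}
Let $K=1$ and $F=N=n\ge3$, and write the factors as vectors $\bw,\bh\in\bbR^n$. Take the loss $\frac12\norm{\bV-\bw\bh^T}^2$, the weights $\lambda_1=\tilde\lambda_1=\delta$ and $\lambda_2=\tilde\lambda_2=\frac12$, and $(\vartheta_1,\vartheta_2)=(1,2)$. Then~\eqref{eq:MU} is the regularized Lee-Seung rule
\[
w_k:=w_k\,\frac{(\bV\bh)_k}{(1+\norm{\bh}^2)w_k+\delta}.
\]
Given $\eta\in(0,1]$ and $\theta\in[0,\delta^2]$, let $\bV$ be the symmetric matrix with
\[
v_{kk}=k+1,\qquad v_{k,k+1}=\delta(1+\eta)/\sqrt{k},
\]
and $v_{jk}=\theta$ for $|j-k|\ge2$. Start from
\[
\bw^0=\bh^0=(1,e^{-\Lambda},\ldots,e^{-\Lambda}).
\]
Put $\kappa\defeq\delta^{-2}$ and $\epsilon\defeq\delta\eta/4$. For $\delta\le1/n$, this run has size $(\kappa,\Lambda)$.

\begin{theorem}\label{thm:lower}
There is an absolute constant $c_0$ such that the following statements hold for all $n\ge3$.
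\begin{enumerate}[label=(\alph*),leftmargin=*]
\item (Tridiagonal data.) Let $\theta=0$, $\eta=1$ and $\delta=n^{-c_0}$. For every $\Lambda\ge32\log\kappa$,
\[
T_\epsilon\ge\Big(\frac{\Lambda}{16\log\kappa}\Big)^{2^{n-2}}.
\]
\item (Positive data.) Let $\theta=\delta^2$ and $\eta=\sqrt\delta$, with $\delta$ small enough in terms of $n$. For every $\Lambda\ge\delta^{-3}$,
\[
T_\epsilon\ge\Lambda\,(\kappa/\epsilon)^{(n-1)/8}.
\]
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:lower}.
\end{proof}

\begin{remark}[Consequences]
In these dimensions, \eqref{eq:up1} requires $C\ge2^{n-2}$, as one sees by letting $\Lambda\to\infty$. The bound~\eqref{eq:up2} requires $C\ge(n-1)/8$. Its linear dependence on $\Lambda$ is optimal, and it fails if full support is dropped. With $\Lambda=32\log\kappa$ in (a), all nonzero data, the weights, the initial entries and the tolerance lie between $n^{-O(1)}$ and $n+1$, yet $T_\epsilon\ge2^{2^{n-2}}$.
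\end{remark}

\section{Conclusion and Future Work}
For admissible divergences and fixed dimensions, the unmodified MU algorithm reaches approximate stationarity in polynomially many iterations, uniformly over the input. As the dimensions grow, the number of iterations can be doubly exponential.

Our proof does not compute the exponent $C$, so its exact growth with the dimensions remains open. It would also be useful to remove the condition on the run in Remark~\ref{rmk:out}, and to obtain bounds that survive as $\lambda_1,\tilde\lambda_1\to0$.

\appendices
\section{Proof of Proposition~\ref{prop:basic}}\label{app:basic}
By (A3), $b_a>0$ at positive points, so all iterates are positive. Every statement below about the update of $\bW$ has a counterpart for $\bH$.

\emph{Step 1: Descent.} The update multiplies $y=y_{ij}$ by $\bar r\defeq\sum_k\pi_kr_{ik}$, where the numbers $\pi_k\defeq w_{ik}h_{kj}/y$ sum to one. A term $\nu h(y,\zeta)$ changes by $\nu y^\zeta h(\bar r,\zeta)$. By monotonicity in $\zeta$ and Jensen's inequality,
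\begin{align*}
h(\bar r,\zeta)&\le\textstyle\sum_k\pi_kh(r_{ik},\vartheta_2)&&\text{if }\nu>0,\\
h(\bar r,\zeta)&\ge\textstyle\sum_k\pi_kh(r_{ik},\vartheta_1)&&\text{if }\nu<0.
\end{align*}
The penalty on $x_a$ changes by $\lambda_1x_ah(r_a,1)+2\lambda_2x_a^2h(r_a,2)$. Summing, $\ell$ changes by at most
\[
\textstyle\sum_ax_a\big[q_ah(r_a,\vartheta_2)-b_ah(r_a,\vartheta_1)\big].
\]
Since $b_a=q_ar_a^{1/\gamma}$, the half-step decreases $\ell$ by at least
\begin{equation}
\sum_ax_aq_a\varphi(r_a),\quad\varphi(r)\defeq r^{1/\gamma}h(r,\vartheta_1)-h(r,\vartheta_2).\label{eq:dec}
\end{equation}
We have $\varphi(1)=0$ and $\varphi'(r)=\gamma^{-1}r^{1/\gamma-1}h(r,\vartheta_1)$. Thus $\varphi'$ has the sign of $r-1$, and $\varphi''(1)>0$. It follows that
\begin{equation}
\varphi(r)\ge C^{-1}\min\{1,(r-1)^2\}.\label{eq:phi}
\end{equation}

\emph{Step 2: Upper bounds.} By (A1), $d_{ij}$ is nondecreasing for $y\ge\kappa^C$. At a barrier entry with smallest exponent $\zeta$, we have $d_{ij}'(y)\le-y^{\zeta-1}/(2\kappa)$ for $y\le\kappa^{-C}$. On the remaining range of $y$, $|d_{ij}|\lesssim1$. Hence $d_{ij}\ge-\kappa^C$ everywhere. Also $\ell(\bX^0)\le\kappa^C$. By descent, $\sum_t\Delta_t$, each $d_{ij}(y^s_{ij})$ and each penalty are at most $\kappa^C$. In particular $x_a^s\lesssim1$. If $\zeta<0$, integrating the bound on $d'_{ij}$ also gives $y^s_{ij}\gtrsim1$.

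\emph{Step 3: Barrier entries with $\zeta=0$.} At such an entry, $d^-_{ij}(y)\ge1/(\kappa y)$, and along the run
\[
d^+_{ij}(y)\lesssim y^{\omega-1}\lesssim d^-_{ij}(y)^{1-\omega}.
\]
At all other entries, $d^+_{ij}\lesssim1$ by Step~2. Therefore $q_a\lesssim1+b_a^{1-\omega}$, and $b_a\gtrsim1$ implies $r_a\gtrsim b_a^{\gamma\omega}$. Choose a structural $\mu\in(0,1]$ with $\mu\le\gamma\omega$ for both blocks. At a barrier entry $(i,j)$ with $\zeta=0$, we obtain
\begin{equation}
h_{kj}/y_{ij}\gtrsim1\ \Longrightarrow\ r_{ik}\gtrsim(h_{kj}/y_{ij})^\mu.\label{eq:push}
\end{equation}

Let $y,y',y''$ be the values of $y_{ij}$ at times $t$, $t+\frac12$, $t+1$. Choose $k$ such that $w\defeq w^t_{ik}$ and $h\defeq h^t_{kj}$ satisfy $wh\ge y/K$, and let $w'\defeq w^{t+1}_{ik}$. Then $h/y\ge1/(Kw)\gtrsim1$. So~\eqref{eq:push} gives $w'\gtrsim w^{1-\mu}\gtrsim w$, and hence $y'\gtrsim y$. The same argument for $\bH$ gives $y''\gtrsim y'$.

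If $w'\le y'$, then $y''\gtrsim w^{1-\mu}\gtrsim y^{1-\mu}\gtrsim y^{1/(1+\mu)}$. If $w'>y'$, the counterpart of~\eqref{eq:push} for $\bH$ gives
\[
y''\gtrsim w'h\,(w'/y')^\mu\gtrsim w^{1-\mu^2}h\,(y')^{-\mu}\gtrsim y\,(y'')^{-\mu}.
\]
In both cases $y''\ge\kappa^{-C}y^{1/(1+\mu)}$. By induction,
\[
y^t_{ij}\ge\min\{\kappa^{-1},\kappa^{-C(1+\mu)/\mu}\}.
\]
The half-iterates are covered by $y'\gtrsim y$. Now $d^\pm_{ij}\lesssim1$ at all entries, so $b_a,q_a\lesssim1$. As $q_a\ge1/\kappa$, also $r_a\lesssim1$. This proves (a).

\emph{Step 4: Proof of (b).} By (a), \eqref{eq:dec} and~\eqref{eq:phi},
\begin{equation}
\textstyle\sum_ax^t_a(r^t_a-1)^2\lesssim\Delta_t.\label{eq:chi}
\end{equation}
This bounds $\norm{\bX^{t+1}-\bX^t}^2$. At the point from which $x_a$ is updated, $|\partial_a\ell|=q_a|1-r_a^{1/\gamma}|\lesssim|r_a-1|$. This gives the gradient bound for $\bW$ at $\bX^t$, and for $\bH$ at $\bX^{t+1/2}$.

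To transfer the latter bound to $\bX^t$, let the numbers $\sqrt{w_{il}}$ move linearly from their old to their new values. By~\eqref{eq:chi} and $|\sqrt r-1|\le|r-1|$, this segment has length $\lesssim\sqrt{\Delta_t}$. Along it, $y_{ij}$ is $\lesssim1$ and is at least half the smaller of its end values. Hence $|d'_{ij}|+y_{ij}|d''_{ij}|\lesssim1$ on the segment. The part of $\sqrt{h_{kj}}\,\partial\ell/\partial h_{kj}$ that depends on $\bW$ is $\sum_i\sqrt{h_{kj}}\,w_{ik}d'_{ij}(y_{ij})$. Its derivative with respect to $\sqrt{w_{il}}$ is at most, in absolute value,
\[
2\sqrt{w_{ik}h_{kj}}\,|d'_{ij}|+2\sqrt{w_{ik}h_{lj}}\,\sqrt{w_{ik}h_{kj}\,w_{il}h_{lj}}\,|d''_{ij}|.
\]
The last square root is at most $y_{ij}$, so this is $\lesssim1$. Thus $\sqrt{h_{kj}}\,\partial\ell/\partial h_{kj}$ changes by $\lesssim\sqrt{\Delta_t}$, and (b) follows.

\emph{Step 5: Proof of (c).} On the range of $y_{ij}$ allowed by (a), each $d'_{ij}$ is bounded and $\omega$-H\"older, with constants $\lesssim1$. The claim follows from the formula $\partial_a\ell=q_a-b_a$. \hfill$\square$

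\section{Proof of Proposition~\ref{prop:scales}}\label{app:scales}
Here and in Lemmas~\ref{lem:talweg} and~\ref{lem:log}, constants depend only on the family. Write $g=g_z$. For $c\in g(U)$ and $\eta>0$, define
\begin{align*}
m(c)&\defeq\inf\{\norm{\nabla g(u)}:u\in U,\ g(u)=c\},\\
S_\eta&\defeq\{u\in U:\norm{\nabla g(u)}\le\eta\},
\end{align*}
and let $M(\eta)$ be the Lebesgue measure of $g(S_\eta)$. The values $c_t\defeq g(u^t)$ are nonincreasing, and $\Delta_t\ge m(c_t)^2/A$.

\emph{Step 1: Reduction to a monotone piece.} By (F2), $g(U)\cap[c_0-A,c_0]$ splits into at most $C$ points and open intervals on which $m$ is monotone. By Lemma~\ref{lem:talweg}, $m>0$ on these open intervals. At most $C$ steps $t$ pass from one piece to another, and each is a short interval by itself. The steps that stay at one of the points form a quiet interval. It remains to partition the interval $T$ of steps for which $c_t$ and $c_{t+1}$ lie in a given open piece $(c_-,c_+)$.

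Parametrize this piece by the distance $e\in(0,c_+-c_-)$ from one of its endpoints, chosen so that $m$ is nondecreasing in $e$. We write $m(e)$ accordingly. The distances $e_t$ are monotone in $t$, and $|e_{t+1}-e_t|=\Delta_t$.

\emph{Step 2: Dyadic levels.} For integers $j$ with $2^{-j}<c_+-c_-$, put $\rho_j\defeq2^{-j}/m(2^{-j})$ and
\[
T_j\defeq\{t\in T:2^{-j}<\max\{e_t,e_{t+1}\}\le2^{1-j}\}.
\]
These intervals partition $T$, and they occur in monotone order of $j$. We have $\sum_{t\in T_j}\Delta_t\le2^{1-j}$. All but at most one $t\in T_j$ satisfy $e_t>2^{-j}$, and hence $\Delta_t\ge m(2^{-j})^2/A$. With the Cauchy-Schwarz inequality, this gives
\begin{align}
|T_j|&\le1+2A\rho_j^22^j,\label{eq:count}\\
\textstyle\sum_{t\in T_j}\sqrt{\Delta_t}&\le2\big(2^{-j/2}+\sqrt A\,\rho_j\big).\label{eq:len}
\end{align}
By Lemma~\ref{lem:talweg}, $\rho_j\le\int_0^{2^{-j}}de/m(e)\le C$.

\emph{Step 3: Few levels matter.} Let $s\in(0,\frac12]$. If $\rho_j>s$, then $m<2^{-j}/s$ on $(0,2^{-j}]$. Therefore
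\[
M(\eta)\ge2^{-j}\ge s\eta/2,\qquad\forall\,\eta\in[2^{-j}/s,\,2^{1-j}/s).
\]
These ranges of $\eta$ are disjoint for distinct $j$, and each has measure $\log2$ with respect to $d\eta/\eta$. By Lemma~\ref{lem:log},
\begin{equation}
\#\{j:\rho_j>s\}\le C\log(1/s).\label{eq:few}
\end{equation}
Applying~\eqref{eq:few} at the thresholds $2^{-i-1}s$, we obtain
\[
\sum_{j:\,\rho_j\le s}\rho_j\le\sum_{i\ge0}2^{-i}s\cdot C\log(2^{i+1}/s)\le C\sqrt s.
\]

Call $j$ \emph{active} if $\rho_j>s$ or $2^{-j}>s$. By~\eqref{eq:len}, the inactive levels together contribute at most $C\sqrt{As}$ to $\sum_t\sqrt{\Delta_t}$. Fix $s=A^{-C_2}$, with a constant $C_2$ so large that this is at most $1/A$. By~\eqref{eq:few} and $c_+-c_-\le A$, there are at most $C\log A$ active levels. They form at most $C$ blocks of consecutive integers, because the set
\[
\{e:\ e/m(e)>s\ \text{ or }\ e>s\}
\]
belongs to a definable family with parameters $(z,c_-,c_+,s)$. Thus $T$ splits into at most $C$ quiet intervals and one interval for each block.

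\emph{Step 4: An active block.} Let $I$ be the union of the $T_j$ over a block $j_0\le j\le j_1$. Since $j_1-j_0\le C\log A$, \eqref{eq:count} gives $|I|\le A^C(1+2^{j_0})$. Also $\sum_{t\in I}\Delta_t\le2^{1-j_0}$. By the Cauchy-Schwarz inequality, the indices $t\in I$ with $t+1\le2^{j_0-1}/A^2$ form a quiet interval. The remaining interval $I'$, if nonempty, satisfies $2^{j_0}<2A^2(\min I'+1)$. Hence $|I'|\le A^C(\min I'+1)$, and $I'$ is short. \hfill$\square$

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}
Here and in Lemma~\ref{lem:loc}, $O(x)$ denotes a quantity of absolute value at most $n^cx$, where $c$ is an absolute constant independent of $c_0$. In both parts of the theorem, $\delta\le\eta n^{-c_0}$ and $e^{-\Lambda}\le\delta^2$. We take $c_0$ large. Up to an additive constant, the objective is
\begin{align*}
f={}&-\bw^T\bV\bh+\tfrac12\norm{\bw}^2\norm{\bh}^2+\tfrac12(\norm{\bw}^2+\norm{\bh}^2)\\
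&+\delta\textstyle\sum_k(w_k+h_k).
\end{align*}
Initially $f=-\frac12+O(\delta)$, so $f\le-\frac14$ at all half-steps. This inequality implies
\begin{equation}
\bw^T\bV\bh\ge\tfrac14,\qquad\norm{\bw}^2+\norm{\bh}^2\le\norm{\bV}^2=O(1).\label{eq:level}
\end{equation}
In particular, every multiplier is at most $O(1)/\delta\le\kappa$. With $\sigma_h\defeq1+\norm{\bh}^2$ and $\sigma_w\defeq1+\norm{\bw}^2$, we have
\begin{equation}
\begin{split}
\partial f/\partial w_k&=\sigma_hw_k-(\bV\bh)_k+\delta,\\
\partial f/\partial h_k&=\sigma_wh_k-(\bV\bw)_k+\delta.
\end{split}\label{eq:grad}
\end{equation}

\emph{Every $\epsilon$-stationary iterate has $w_n\ge1$.} At such an iterate, $x_a\partial_af=O(\delta)$ for all $a$. Let $k$ be the index given by Lemma~\ref{lem:loc}. If $k<n$, then
\begin{align*}
\frac{\partial f}{\partial w_{k+1}}+\frac{\partial f}{\partial h_{k+1}}
&\le(\sigma_h-k-2)w_{k+1}\\
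&\quad+(\sigma_w-k-2)h_{k+1}\\
&\quad+2\delta-\delta(1+\eta)(w_k+h_k)/\sqrt k\\
&\le-2\delta\eta+O(\delta^2)\le-\delta\eta.
\end{align*}
One of the two derivatives is then at most $-2\epsilon$, a contradiction. So $k=n$, and $w_n\ge1$.

Put $L\defeq\log\kappa$ and
\[
E_k(t)\defeq-\log\max\{w_j^t,h_j^t:j\ge k\}.
\]
Then $E_k\le E_{k+1}$, $E_k(t+1)\ge E_k(t)-L$, and $E_k(0)=\Lambda$ for $k\ge2$. We have just shown that $E_n(T_\epsilon)\le0$.

\emph{Proof of (a).} Let $2\le k<n$. Since $\bV$ is tridiagonal, the multipliers in iteration $t$ of all entries with index at least $k+1$ are at most
\[
\kappa\exp\big(-\min\{E_k(t),E_k(t+1)\}\big).
\]
Suppose that $E_k(t_k)\ge G_k\ge32L$ and that $E_n>0$ on $[0,t_k]$. This holds for $k=2$, with $t_2=0$ and $G_2=\Lambda$. Put $t_{k+1}\defeq t_k+\lfloor G_k/(2L)\rfloor$. On $[t_k,t_{k+1}]$ we have $E_n\ge E_k\ge G_k/2$. This period contains at least $G_k/(4L)$ iterations, and each raises $E_{k+1}$ by at least $G_k/2-L\ge G_k/4$. Hence
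\[
E_{k+1}(t_{k+1})\ge G_{k+1}\defeq G_k^2/(16L)\ge32L.
\]
By induction, $E_n>0$ on $[0,t_n]$ and
\[
E_n(t_n)\ge G_n=16L\,\big(\Lambda/(16L)\big)^{2^{n-2}}.
\]
At least $G_n/L$ further iterations are needed before $E_n\le0$. This proves (a).

\emph{Proof of (b).} Call $t$ \emph{exceptional} if $\Delta_t>\delta^2$. Since $f=O(1)$ along the run, there are $O(\delta^{-2})$ exceptional indices. In~\eqref{eq:dec} we now have $\varphi(r)=\frac12(r-1)^2$ and $q_a\ge x_a$. So $\norm{\bX^{t+1}-\bX^t}^2\le2\Delta_t$. At the point from which $x_a$ is updated, $x_a|\partial_af|=q_a|x_a^{t+1}-x_a^t|$. Moreover, $x_a\partial_af$ is $O(1)$-Lipschitz on the ball in~\eqref{eq:level}. For non-exceptional $t$, Lemma~\ref{lem:loc} therefore applies to $\bX^t$, and
\begin{equation}
h_j^t,\ w_j^{t+1}\le\sqrt j+O(\delta),\qquad\forall\,j.\label{eq:cap}
\end{equation}

Let $\tau_k$ be the first $t$ with $E_k(t)<L$. Then $0=\tau_1\le\cdots\le\tau_n\le T_\epsilon$. Fix $k\ge2$ and an iteration $t$ with $t+1<\tau_k$. All entries of $\bX^t$ and $\bX^{t+1}$ with index at least $k$ are at most $\delta^2$. Their multipliers in this iteration are thus at most
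\[
(1+\eta)\frac{\max\{h^t_{k-1},w^{t+1}_{k-1}\}}{\sqrt{k-1}}+O(\delta).
\]
If $t+1<\tau_{k-1}$, this is $O(\delta)\le1/e$. If $t$ is not exceptional, it is at most $1+2\eta$, by~\eqref{eq:cap}. For the other iterations before $\tau_k$, we use the bound $\kappa$. Summing logarithms gives
\[
L>E_k(\tau_k)\ge\Lambda+(\tau_{k-1}-1)-2\eta\tau_k-O(\delta^{-2})L.
\]
For small $\delta$ and $\Lambda\ge\delta^{-3}$, it follows that $2\eta\tau_k\ge\tau_{k-1}+\Lambda/2$. Hence $T_\epsilon\ge\frac12\Lambda(2\eta)^{-(n-1)}$. Since $\kappa/\epsilon=4\eta^{-7}$, this is at least $\Lambda(\kappa/\epsilon)^{(n-1)/8}$ for small $\delta$. \hfill$\square$

\section{Technical Lemmas}\label{app:tech}
The first two lemmas use the hypotheses on the family in Proposition~\ref{prop:scales} and the notation of Appendix~\ref{app:scales}. The first is essentially known~\cite{Kur,DK}. We include its proof to show the uniformity in $z$.

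\begin{lemma}[Talweg bound]\label{lem:talweg}
For every $z$,
\[
\int_0^\infty\frac{M(\eta)}{\eta^2}\,d\eta\le\int_{g(U)}\frac{dc}{m(c)}\le C.
\]
\end{lemma}
\begin{proof}
The first inequality follows from $g(S_\eta)\subseteq\{m\le\eta\}$ and Tonelli's theorem. For the second, let $\tau>0$. By (F1), choose $u(c)\in U$, definably in $(z,\tau,c)$, with $g(u(c))=c$ and $\norm{\nabla g(u(c))}\le m(c)+\tau$. By (F2), apart from finitely many points, this curve consists of at most $C$ arcs of class $C^1$ with monotone coordinates. Each arc has length at most $n$. On each arc,
\[
1=\langle\nabla g(u(c)),u'(c)\rangle\le(m(c)+\tau)\norm{u'(c)}.
\]
Hence $\int dc/(m(c)+\tau)\le Cn$. Let $\tau\downarrow0$.
\end{proof}

\begin{lemma}[Logarithmic bound]\label{lem:log}
For every $z$ and $s\in(0,\frac12]$, the set $\{\eta>0:M(\eta)\ge s\eta\}$ has measure at most $C\log(1/s)$ with respect to $d\eta/\eta$.
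\end{lemma}
\begin{proof}
Lemma~\ref{lem:talweg} alone gives the bound $C/s$, which we improve using (F4). As $M$ need not be definable in $\Rpow$, we first replace it by a condition on $\nabla g$ only.

Apply (F3) in $\Rpow$ to the sets $S_\eta$, with parameters $(z,\eta)$. The images of line segments in the cubes form an $\Rpow$-definable family of continuous paths $\xi:[0,1]\to S_\eta$. Any two points of a cell are joined by such a path. Let $Q_{z,s}$ be the set of $\eta$ for which one of these paths has a subarc with the following properties. Its endpoints are at distance at least $s$, and in its interior $\xi$ is $C^1$, $\xi'\ne0$ and
\begin{equation}
|\langle\nabla g(\xi),\xi'\rangle|\ge s\eta\norm{\xi'}.\label{eq:steep}
\end{equation}
The family $Q_{z,s}$ is definable in $\Rpow$, and it shrinks as $s$ grows. We claim that, for a constant $C_3\ge1$,
\begin{align}
\eta\in Q_{z,s}&\ \Longrightarrow\ M(\eta)\ge s^2\eta,\label{eq:Q1}\\
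M(\eta)\ge s\eta&\ \Longrightarrow\ \eta\in Q_{z,s/C_3}.\label{eq:Q2}
\end{align}
For~\eqref{eq:Q1}, note that $g$ is monotone along the subarc and changes by at least $s^2\eta$.

For~\eqref{eq:Q2}, some cell of $S_\eta$ contains two points whose values under $g$ differ by at least $s\eta/C$. Join them by a path $\xi$, and let $s'>0$. By (F2), cut the path into boundedly many arcs such that, in the interior of each, $\xi$ is $C^1$, each coordinate of $\xi'$ has constant sign, and~\eqref{eq:steep} with $s'$ in place of $s$ holds everywhere or nowhere. On one arc, $g$ changes by at least $s\eta/C_4$, where $C_4\ge1$ does not depend on $s'$. This arc has $\xi'\neq0$ and length at most $n$. Since $\norm{\nabla g}\le\eta$, its length is at least $s/C_4$. Its coordinates are monotone, so its endpoints are at distance at least $s/(C_4\sqrt n)$. Take $s'=s/(2nC_4)$. If the inequality failed on this arc, $g$ would change by at most $s'\eta n<s\eta/C_4$. This proves~\eqref{eq:Q2}.

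Now let $\Phi(s)$ be the supremum of $1$ and of all ratios $\eta_2/\eta_1$ such that $[\eta_1,\eta_2]\subseteq Q_{z,s}$ for some $z$. By~\eqref{eq:Q1} and Lemma~\ref{lem:talweg}, $s^2\log\Phi(s)\le C$, so $\Phi(s)$ is finite. The function $\Phi$ is nonincreasing and definable in $\Rpow$. By (F4), $\Phi(s)\le s^{-C}$ for all $s\in(0,\frac12]$. By (F2), $Q_{z,s}$ has at most $C$ components. Its measure with respect to $d\eta/\eta$ is therefore at most $C\log(1/s)$. The lemma follows from~\eqref{eq:Q2}.
\end{proof}

\begin{lemma}[Approximate fixed points]\label{lem:loc}
In the setting of Appendix~\ref{app:lower}, let $\bw,\bh\ge0$ satisfy~\eqref{eq:level}, and suppose that $x_a\partial_af=O(\delta)$ for all $a$. Then there is an index $k$ such that
\[
w_k,h_k=\sqrt k+O(\delta),\qquad\sigma_w,\sigma_h=k+1+O(\delta),
\]
and all other entries are $O(\sqrt\delta)$.
\end{lemma}
\begin{proof}
Put $p_j\defeq w_jh_j$. By~\eqref{eq:grad},
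\begin{equation}
\begin{split}
\sigma_hw_j^2&=(j+1)p_j+O(\delta),\\
\sigma_wh_j^2&=(j+1)p_j+O(\delta).
\end{split}\label{eq:fix}
\end{equation}
Multiplying these gives
\[
\big(\sigma_h\sigma_w-(j+1)^2\big)p_j^2=O(\delta p_j+\delta^2).
\]
The numbers $(j+1)^2$ are at least $5$ apart. So the bracket has absolute value at least $2$ for all $j$ except at most one index $k$. For $j\ne k$ we get $p_j=O(\delta)$, and then $w_j^2,h_j^2=O(\delta)$ by~\eqref{eq:fix}. By~\eqref{eq:level}, the index $k$ exists and $1/p_k=O(1)$. Hence $1/w_k$ and $1/h_k$ are $O(1)$.

Now $\sigma_h=1+h_k^2+O(\delta)$ and $\sigma_w=1+w_k^2+O(\delta)$. Subtracting the two equations in~\eqref{eq:fix} for $j=k$ gives $w_k^2-h_k^2=O(\delta)$, so $w_k/h_k=1+O(\delta)$. Substituting this into~\eqref{eq:fix} gives $\sigma_h,\sigma_w=k+1+O(\delta)$. Thus $w_k^2,h_k^2=k+O(\delta)$.
\end{proof}

\end{document}
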